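# Nearly Tight Logarithmic Bounds for the Completion Cost of Uniform, Communication-Dominated Task Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to place $n$ communicating task modules on $m$ heterogeneous processors so as to minimize the completion cost, which is the largest total of execution, communication, and interference costs borne by one processor. Execution costs are arbitrary. We assume that communication and interference costs do not depend on the processors, and that on each edge the interference cost is at most the communication cost. If either assumption is dropped, no finite approximation ratio is possible unless P = NP. Let $N=\max\{n,m\}$. We prove that for every $\varepsilon>0$ it is NP-hard to approximate the optimum within $(\log N)^{1-\varepsilon}$, even if the task graph is a simple path with unit communication costs and no interference. We then show that, for every task graph, a linear program of polynomial size estimates the optimum within $O(\log N)$, and that a randomized algorithm finds an assignment within $O(\log N\log\log N)$ of the optimum. For task graphs excluding a fixed minor the ratio of the algorithm improves to $O(\log m)$.

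## 1 Introduction

When the modules of a program run concurrently on a distributed system, the program is only as fast as its busiest processor. In the model of Stone [20] and Lo [16], in the general form given by Tao, Narahari, and Zhao [22], a processor incurs three kinds of cost:

- *Execution costs*, for the modules that it runs.
- *Communication costs*, for interactions between its modules and modules placed elsewhere.
- *Interference costs*, for pairs of its own modules that compete for its resources.

Formally, let $G=(V,E)$ be the task graph, with $|V|=n$, and let $[m]=\{1,\dots,m\}$, $m\ge2$, be the set of processors. Running module $u$ on processor $k$ costs $X(u,k)$. If $uv\in E$, and $u,v$ are placed on processors $i,j$, then each of the two modules incurs the cost $C(i,j,u,v)$. All costs are nonnegative integers. The *completion cost* of an assignment $\pi:V\to[m]$ is

$$\mathrm{cost}_2(\pi)=\max_{k\in[m]}\ \sum_{u:\pi(u)=k}\Big(X(u,k)+\sum_{v:uv\in E}C(k,\pi(v),u,v)\Big).$$

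An instance is *uniform* if $C(i,j,u,v)$ equals a communication cost $C(u,v)$ whenever $i\ne j$, and an interference cost $I(u,v)$ whenever $i=j$. It is *communication-dominated* if moreover $I(u,v)\le C(u,v)$ on every edge. This is the condition that the max-flow stages of Lo's heuristic require. We call the problem of minimizing $\mathrm{cost}_2$ on uniform, communication-dominated instances CTA. We write OPT for its optimum and put $N=\max\{n,m\}$.

Tao, Narahari, and Zhao [22] identify the completion cost as the right objective for concurrent programs, but their theorems and heuristics concern the total cost. Shen and Tsai [19] treat the minimax objective by exact search. For CTA, we know of approximation guarantees only in special cases.

Without edges, CTA is makespan minimization on unrelated machines. Lenstra, Shmoys, and Tardos [15] gave a 2-approximation for it, and Azar, Panigrahi, and Vardi [3] showed that the constant 2 is optimal under the Almost-Exponential Time Hypothesis. If execution costs serve only to pin one module to each processor, CTA is the min-max multiway cut problem of Svitkina and Tardos [21]. Bansal et al. [4] approximate that problem, and its version with identical capacities, within $O(\sqrt{\log n\log m})$, and within a constant on graphs excluding a fixed minor. Makarychev and Makarychev [17] allow unrelated execution costs, but they minimize the total communication and do not bound that of each processor. Hardness results are also known for other objectives, such as the latency of a chain on links of different speeds [5] and makespan with symmetric norms as loads [2].

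On trees and planar graphs, then, both of the main special cases have constant-factor approximations. In the first part of this paper we show that their combination does not. Even on a simple path, approximating CTA within $(\log N)^{1-\varepsilon}$ is NP-hard. Under a stronger complexity assumption the lower bound becomes $\Omega(\log N/(\log\log N)^3)$ (Theorem 1).

In the second part we show that a path is nearly the hardest task graph. For all task graphs, OPT can be estimated within $O(\log N)$, and a randomized algorithm finds an assignment within $O(\log N\log\log N)$ of it. On graphs excluding a fixed minor the ratio is $O(\log m)$ (Theorem 2). A direct use of the covering method of [21] would pay one logarithm for covering the modules, multiplied by a second loss for finding each cut. Our main task is to avoid this product. We do not improve the bounds of [4] for the special cases treated there.

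Section 2 proves the lower bounds. Section 3 sets up the linear program and arranges the processors in levels. Section 4 gives the rounding algorithm, and Section 5 lists what remains open.

## 2 Complexity Study

### 2.1 Problem reformulation

Given an instance of CTA, add $\sum_{v:uv\in E}I(u,v)$ to every $X(u,k)$. Put $w(u,v)=C(u,v)-I(u,v)\ge0$ on edges and $w(u,v)=0$ elsewhere, and let $w(S,S')=\sum_{u\in S,v\in S'}w(u,v)$. A processor $k$ that receives the set $S$ then has the *load*

$$f_k(S)=\sum_{u\in S}X(u,k)+w(S,V\setminus S).$$

Thus CTA asks for a partition $S_1,\dots,S_m$ of $V$, with empty parts allowed, that minimizes $\max_k f_k(S_k)$.

Both restrictions in the definition of CTA are needed, for reasons like those that Fernández-Baca [12] gave for the total cost. With $m=3$, no execution or communication costs, and $I\equiv1$, cost zero is attainable exactly when $G$ is 3-colorable. With $m=4$ and no interference, charge for an edge only when its ends lie on opposite vertices of a 4-cycle of processors, and let $X$ take values in $\{0,1\}$. Deciding whether cost zero is attainable is then the list homomorphism problem for the reflexive 4-cycle, which is NP-complete [11]. In both cases a finite approximation ratio would imply P = NP.

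Our reduction passes through a problem on trees. In a *colored forest*, which is rooted, some nodes carry a color, and no node has the same color as one of its proper ancestors. A *selection* is a set of colored nodes. Its *congestion* is the largest number of selected nodes of one color. A node is *exposed* if neither it nor any of its ancestors is selected.

**Instance:** A colored tree, some of whose colored leaves are marked as *terminals*.

**Question:** What is the least congestion of a selection that leaves no terminal exposed?

When the color of each node is its depth, this is the fire containment problem on trees, which has a constant-factor approximation [1]. We show that arbitrary colors make it much harder.

**Lemma 1** *Given a colored tree with terminals and an integer $q\ge2$, we can construct in polynomial time an instance of CTA with the following properties. The graph $G$ is a path whose length is linear in the size of the tree, $C\equiv1$, $I\equiv0$, $X$ takes values in $\{0,2q\}$, and $m\le2n$.*

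1. *If some selection of congestion at most 1 exposes no terminal, then $\mathrm{OPT}\le2$.*
2. *If every selection of congestion less than $q$ exposes a terminal, then $\mathrm{OPT}\ge2q$.*

**Proof:** Traverse the tree depth first. Write a *bracket* module $v^-$ on entering a node $v$ and a bracket module $v^+$ on leaving it. If $v$ is a terminal, write one further module between the two. The modules, in this order, form the path. The *interior* of $v$ consists of the modules strictly between $v^-$ and $v^+$.

Each color $k$ is a processor, which runs at cost 0 the modules in the interiors of the nodes of color $k$. Each bracket also has a private processor, which runs that bracket at cost 0. All other execution costs are $2q$.

For (1), give the interior of each topmost selected node to the processor of its color. Only brackets remain, and they go to their private processors. Every processor receives at most one subpath, so its load is at most 2.

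For (2), suppose an assignment has completion cost less than $2q$. It uses only execution costs equal to 0. Select a node $v$ of color $k$ if processor $k$ runs a module in the interior of $v$. The middle module of a terminal must run on a color processor, so no terminal is exposed. Processor $k$ runs neither bracket of a node $v$ of color $k$. Hence, if $v$ is selected, $k$ pays for at least two edges between $v^-$ and $v^+$. These subpaths are disjoint for distinct nodes of color $k$. The congestion is therefore less than $q$, a contradiction. ∎

### 2.2 A gadget and its amplification

A *label cover* instance consists of a bipartite multigraph $(A,B,M)$ without isolated vertices, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a partial map $p_e:\Sigma\to\Sigma$ for each edge $e\in M$. A labeling $\sigma:A\cup B\to\Sigma$ satisfies $e=(a,b)$ if $p_e(\sigma(a))=\sigma(b)$. The *value* is the largest fraction of edges that one labeling satisfies. We use two known results.

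- *Moshkovitz and Raz* [18]. There is a constant $c_0$ such that, for $1/\nu\le\rho\le1/16$, a 3SAT formula of size $\nu$ reduces to label cover with $|M|\le\nu^{O(1)}$ and $\log|\Sigma|\le\rho^{-c_0}$, in time polynomial in $\nu$ and $|\Sigma|$. The value is 1 if the formula is satisfiable and at most $\rho$ otherwise.
- *Dinur and Steurer* [8, Corollary 1.3]. The $k$-fold parallel repetition, which has $|M|^k$ edges and alphabet $\Sigma^k$, turns value at most $\rho$ into value at most $(4\rho)^{k/4}$. It preserves value 1.

Fix a label cover instance and integers $q,K\ge2$, and put

$$R=\log|M|+Kq\log q\,\log|\Sigma|.$$

Call the instance *positive* if its value is 1, and *negative* if its value is less than $1/(2K^2q^2)$.

**Lemma 2** *In time $2^{O(R)}$ we can construct a colored forest $F$ and a family of* conflicts, *each consisting of $K$ leaves from distinct trees, such that:*

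1. *In the positive case, some selection of congestion at most 1 exposes at most one node of every conflict.*
2. *In the negative case, every selection of congestion less than $q$ exposes all nodes of some conflict.*

**Proof:** For each $a\in A$ and $i\in[K]$ we build a tree $F_{a,i}$ whose nodes carry nonempty *lists* of labels. The root is uncolored and has the list $\Sigma$. A node whose list has fewer than $q$ labels is a leaf. Any other list $Z$ is split into parts $Z_1,\dots,Z_q$ of size at least $\lfloor|Z|/q\rfloor$. The node then receives $q$ children, with the lists $Z\setminus Z_1,\dots,Z\setminus Z_q$, all of one new color. Each step shrinks the list by a factor of at most $1-1/(2q)$. So the depth is $O(q\log|\Sigma|)$, and each tree has $2^{O(q\log q\log|\Sigma|)}$ nodes.

Choose a prime $P$ between $\max\{|M|,K\}$ and twice that number. Let $b\in B$ have the edges $g_0,\dots,g_{\Delta-1}$. For each pair $\alpha,\beta\in\{0,\dots,P-1\}$, the *test* $(e_1,\dots,e_K)$ at $b$ is defined by letting $e_i$ be the edge $g$ with index $((\alpha+i\beta)\bmod P)\bmod\Delta$. In a random test at $b$ the $e_i$ are pairwise independent, and each takes any given value with probability at most $2/\Delta$.

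For each test, with $e_i=(a_i,b)$, consider all ways to choose one leaf from each of $F_{a_1,1},\dots,F_{a_K,K}$. Let $Z^{(1)},\dots,Z^{(K)}$ be the lists of the chosen leaves. These leaves form a conflict if the sets $p_{e_i}(Z^{(i)})$ are pairwise disjoint. There are $2^{O(R)}$ choices in all.

For (1), let $\sigma$ satisfy every edge. At each internal node of $F_{a,i}$ whose list contains $\sigma(a)$, select the unique child whose list does not. The congestion is at most 1, and every exposed node of $F_{a,i}$ has $\sigma(a)$ in its list. If two nodes of a conflict were exposed, both of their projected lists would contain $\sigma(b)$, which is impossible.

For (2), take a selection of congestion less than $q$. Every root is exposed, and every exposed internal node has an exposed child. So each $F_{a,i}$ has an exposed leaf; call its list $Z_{a,i}$. Suppose no conflict is entirely exposed. Then every test has indices $i<j$ for which $p_{e_i}(Z_{a_i,i})$ meets $p_{e_j}(Z_{a_j,j})$.

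Choose $b$ with probability proportional to its degree, and choose a random test at $b$. Some fixed pair $i<j$ has the above property with probability at least $2/K^2$. Any given value of $(e_i,e_j)$ is at most 4 times as likely as it is for two independent uniform edges at $b$. Hence two independent uniform edges $e=(a,b)$ and $e'=(a',b)$ satisfy

$$\Pr\big[p_e(Z_{a,i})\cap p_{e'}(Z_{a',j})\ne\emptyset\big]\ge\frac1{2K^2}.$$

Now label each $a$ by a random element of $Z_{a,i}$. Independently, label each $b$ by choosing a random edge $e'=(a',b)$ and applying $p_{e'}$ to a random element of $Z_{a',j}$, using an arbitrary label if this is undefined. The lists have fewer than $q$ elements, so the expected fraction of satisfied edges is at least $1/(2K^2q^2)$. This contradicts negativity. ∎

The gadget forces $K$ exposed nodes where the intended solution has at most one. We now multiply this ratio by nesting the gadget. Recursion is also used to build up congestion by Chuzhoy and Naor [7], for a different scheduling problem. The point here is that copies of $F$ which share their colors are, taken together, no easier to defend than a single copy.

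**Lemma 3** *If $K^t\ge q$, we can construct in time $2^{O(tR)}$ a colored tree with terminals that satisfies the hypothesis of Lemma 1(1) in the positive case, and that of Lemma 1(2) in the negative case.*

**Proof:** We grow a tree together with sets of nodes called *bundles*. Begin with an uncolored root, which forms the only bundle of level 0. For $i=0,\dots,t-1$, treat each bundle $W$ of level $i$ as follows.

Under every node of $W$ attach a new copy of $F$, making the roots of the copy children of that node. All these $|W|$ copies use the same coloring, with colors reserved for $W$. For each conflict, the copies of its nodes in these $|W|$ forests form one bundle of level $i+1$.

Finally, for each bundle of level $t$, attach a new terminal under each of its nodes, and give these terminals one new color.

By induction, a bundle of level $i$ consists of $K^i$ nodes, none an ancestor of another. It follows that no node has the color of a proper ancestor. There are $2^{O(iR)}$ bundles of level $i$, which gives the bound on the time.

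In the positive case we maintain that each bundle has at most one exposed node. If $W$ has level less than $t$ and has an exposed node, we apply the selection of Lemma 2(1) in the copy of $F$ attached to that node for $W$, and in no other copy for $W$. Each bundle derived from $W$ then has at most one exposed node. For a bundle of level $t$, we select its terminal under the exposed node, if there is one. The congestion is at most 1, and no terminal is exposed.

In the negative case, take a selection of congestion less than $q$. The bundle of level 0 is entirely exposed. Suppose a bundle $W$ of level $i<t$ is entirely exposed. Mark a node of $F$ if it is selected in at least one of the copies made for $W$. Since the copies share their colors, the marked nodes have congestion less than $q$. By Lemma 2(2) they expose a whole conflict, and the corresponding bundle of level $i+1$ is entirely exposed.

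So some bundle of level $t$ is entirely exposed. Its $K^t\ge q$ terminals share a color. One of them is not selected, and it is exposed. ∎

### 2.3 Problem complexity

**Theorem 1** *Restrict CTA to instances in which $G$ is a simple path, $C\equiv1$, $I\equiv0$, the execution costs take two values, and $m\le2n$.*

*(a) For every $\varepsilon\in(0,1)$, it is NP-hard to approximate OPT within $(\log N)^{1-\varepsilon}$.*

*(b) There is a constant $c>0$ such that no polynomial time algorithm approximates OPT within $c\log N/(\log\log N)^3$ for all large $N$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}\big(\nu^{O((\log\log\nu)^3)}\big)$, where $\nu$ is the input length.*

**Proof:** Take a formula of sufficiently large size $\nu$, and put $\ell=\log_2\nu$. In each part we produce a label cover instance of value 1 or at most $\ell^{-3}$, with $2K^2q^2<\ell^3$ and $K^t\ge q$. Lemmas 3 and 1 then give an instance of CTA with a gap of $q$ and with $\log N=O(tR)$.

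(a) Let $\eta=\varepsilon/4$. Apply [18] with $\rho=\ell^{-\eta/c_0}$, followed by a constant number of repetitions. This gives $\log|M|=O(\ell)$ and $\log|\Sigma|=O(\ell^\eta)$. Choose

$$q=\lceil\ell^{1-3\eta}\rceil,\qquad K=\lceil\ell^\eta\rceil,\qquad t=\lceil1/\eta\rceil.$$

Then $tR=O(\ell+\ell^{1-\eta}\log\ell)=O(\ell)$. The reduction runs in polynomial time, and $q>(\log N)^{1-\varepsilon}$.

(b) Apply [18] with $\rho=1/16$, followed by $O(\log\ell)$ repetitions. This gives $\log|M|=O(\ell\log\ell)$ and $\log|\Sigma|=O(\log\ell)$. Choose $q=\lceil\ell\rceil$, $K=2$, and $t=\lceil\log_2q\rceil$. Then $tR=O(\ell\log^3\ell)$. The reduction takes time $\nu^{O((\log\log\nu)^3)}$, and $q=\Omega(\log N/(\log\log N)^3)$. ∎

The reductions are deterministic, so the same bounds hold for randomized algorithms under the corresponding assumptions on randomized time.

## 3 Design issues for the algorithms

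### 3.1 A linear program

For $T\ge0$, the program $\mathrm{LP}(T)$ has a variable $y^k_{uv}=y^k_{vu}$ for each processor $k$ and all $u,v\in V$. It is meant to indicate that $u$ and $v$ both run on $k$. Write

$$x_{uk}=y^k_{uu},\qquad d_k(u,v)=x_{uk}+x_{vk}-2y^k_{uv}.$$

The constraints, for all $k\in[m]$ and $c,u,v\in V$, are

$$\sum_k x_{uk}=1,\qquad 0\le y^k_{uv}\le x_{uk},\qquad y^k_{cu}-y^k_{cv}\le x_{uk}-y^k_{uv},\tag{1}$$

$$\sum_uX(u,k)\,x_{uk}+\sum_{uv\in E}w(u,v)\,d_k(u,v)\le T,\tag{2}$$

$$\sum_uX(u,k)\,y^k_{cu}+\sum_{uv\in E}w(u,v)\,|y^k_{cu}-y^k_{cv}|\le T\,x_{ck}.\tag{3}$$

The absolute values are removed with auxiliary variables. Constraint (3) bounds the load of $k$ conditioned on its receiving $c$. It plays the role of the spreading constraints in [4].

Every assignment of completion cost at most $T$ gives a feasible solution. So the least integer $T^*\ge0$ for which $\mathrm{LP}(T^*)$ is feasible satisfies $T^*\le\mathrm{OPT}$, and it can be found by binary search. By (1), each $d_k$ is a pseudometric, and

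$$|x_{uk}-x_{vk}|,\quad |y^k_{cu}-y^k_{cv}|,\quad x_{uk}-y^k_{uv}\ \le\ d_k(u,v).\tag{4}$$

**Lemma 4** *If $x_{ck}>0$, we can find in polynomial time a set $H_{ck}\supseteq\{v:y^k_{cv}\ge x_{ck}/2\}$ with $f_k(H_{ck})\le2T$.*

**Proof:** For $\tau$ uniform in $(0,x_{ck}/2)$, the set $\{v:y^k_{cv}>\tau\}$ has expected load at most $2T$, by (3). There are at most $n+1$ such sets, and we take the best. ∎

The next lemma is the uncrossing step of Svitkina and Tardos [21].

**Lemma 5** *From sets $S_1,\dots,S_m$ that cover $V$, we can find in polynomial time a partition of $V$ in which no processor has a larger load.*

**Proof:** The cut function $\partial(S)=w(S,V\setminus S)$ satisfies

$$\partial(S_k\setminus S_l)+\partial(S_l\setminus S_k)\le\partial(S_k)+\partial(S_l).$$

So one of $S_k,S_l$ can give up their intersection without increasing its load. Do this once for each pair. ∎

Each $f_k$ is subadditive. If $T^*=0$, the sets $H_{ck}$ thus give a cover, and then an assignment, of cost zero. From now on we fix a solution of $\mathrm{LP}(T)$ with $T=T^*>0$.

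### 3.2 Processor heights

In a rounding procedure, a processor pays for its own fractional boundary and also for boundaries that other processors draw through its modules. We control this second cost by giving each processor $k$ an integer *height* $h_k\ge0$. A processor will pay only for the boundaries of processors at least as high as itself.

Let $L=\lceil\log_{64}(2m)\rceil+1$. We use one of two settings of the parameters, with $\theta=1/(3\Lambda)$ in both.

- *General setting:* $\Lambda=L+1+\lceil\ln n\rceil$ and $\psi(\xi)=1/\xi$.
- *Minor-free setting,* for $G$ excluding a fixed minor: $\Lambda=L+1$ and $\psi(\xi)=\theta/\xi^2$.

For each level $j\ge0$ define

$$s_j(u)=\sum_{k:h_k=j}x_{uk},\qquad \rho_j(u)=\theta+s_j(u)+s_{j+1}(u),$$

$$D_j=\sum_{k:h_k\ge j}32^{\,h_k-j}d_k,\qquad \mu_j(u)=\sum_vw(u,v)D_j(u,v).$$

For a function $\mu$ on $V$ we write $\mu(S)=\sum_{u\in S}\mu(u)$. The *overhead* of a processor $k$ of height $j$ is

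$$J_k=\sum_u x_{uk}\,\mu_j(u)\,\psi(\rho_j(u)).$$

By (2), $\mu_j(V)\le2T\sum_{k:h_k\ge j}32^{h_k-j}$. Summing a geometric series gives

$$\sum_{j\ge0}64^j\mu_j(V)\le4T\sum_k64^{h_k}.\tag{5}$$

Let $\lambda=\lceil\int_\theta^{1+\theta}\psi\rceil$. This is $O(\log\Lambda)$ in the general setting and 1 in the minor-free setting.

**Lemma 6** *In polynomial time we can find heights in $\{0,\dots,L\}$ with $J_k\le512\lambda T$ for every $k$.*

**Proof:** Start with all heights 0. While some processor has overhead greater than $512\lambda T$, raise its height by one. No $\mu_j(u)$ ever decreases.

Consider any moment, and let $k_1,\dots,k_g$ be the processors then at height $j+1$, in their order of arrival. Just before $k_i$ arrived it had height $j$, while $k_1,\dots,k_{i-1}$ had height $j+1$. So at that time $\rho_j(u)\ge\theta+x_{uk_1}+\dots+x_{uk_i}$. Since $\psi$ is decreasing, the present values of $\mu_j$ satisfy

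$$512\lambda T\,g\ \le\ \sum_u\mu_j(u)\sum_{i=1}^g x_{uk_i}\,\psi\big(\theta+x_{uk_1}+\dots+x_{uk_i}\big)\ \le\ \lambda\,\mu_j(V).$$

Multiply by $64^{j+1}$, sum over $j$, and apply (5). For $\Phi=\sum_k64^{h_k}$ this gives $\Phi-m\le\Phi/2$. Thus $\Phi\le2m$ at all times. No height exceeds $L$, and the process stops within $mL$ steps. ∎

The factor $\lambda$ can be removed if we ask only for existence. To *split* a processor $k$ with weights $a,1-a$ is to replace it by two copies with the same execution costs and with the variables $ay^k$ and $(1-a)y^k$. This preserves (1)–(3).

**Lemma 7** *In the general setting, we can split each processor into at most two copies so that, for suitable heights in $\{0,\dots,L\}$, every copy has overhead at most $2^{15}T$. The parameters $L$ and $\theta$ are unchanged.*

**Proof:** For $t\in[0,L]^m$ and $j\in\{0,\dots,L\}$, give processor $k$ a copy of height $j$ and weight $a_{kj}=\max\{0,1-|t_k-j|\}$. The weights of $k$ sum to 1, and at most two of them are positive. Let $\bar J_k(t)$ be the total overhead of the copies of $k$. It is continuous in $t$, because $\rho_j\ge\theta$.

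Map each $t_k$ to the point of $[0,L]$ nearest to $t_k+\bar J_k(t)-2^{15}T$. By Brouwer's theorem this map has a fixed point $t$. At this point, $\bar J_k\ge2^{15}T$ if $t_k>0$, and $\bar J_k\le2^{15}T$ if $t_k<L$.

Let $\Psi=\sum_k64^{t_k}$. The copies of height $j$ have total overhead $\sum_us_j(u)\mu_j(u)/\rho_j(u)\le\mu_j(V)$. A copy of weight $a$ satisfies (2) with right side $aT$, so (5) holds with the right side $4T\sum_{k,j}a_{kj}64^j$. Since $a_{kj}>0$ implies $|t_k-j|<1$,

$$2^{15}T(\Psi-m)\le\sum_k64^{t_k}\bar J_k\le64\sum_j64^j\mu_j(V)\le64\cdot4T\cdot64\,\Psi=2^{14}T\,\Psi.$$

Hence $\Psi\le2m<64^L$. Every $t_k$ is less than $L$, and so every $\bar J_k\le2^{15}T$. ∎

### 3.3 Choosing a level for each module

Fix heights in $\{0,\dots,L\}$. Let $B_j(u,r)$ be the closed ball of radius $r$ about $u$ in $D_j$, and define the local growth

$$\gamma_j(u)=\ln\frac{|B_j(u,s_j(u)/20)|}{|B_j(u,s_j(u)/320)|}.$$

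Using level $j$ for module $u$ will cost a factor $1/s_j(u)$ for covering and a factor $1+\gamma_j(u)$ for cutting. The next lemma shows that some level makes their *product* $O(\Lambda)$. The telescoping of ball sizes comes from Fakcharoenphol, Rao, and Talwar [9].

**Lemma 8** *Every module $u$ has a level $j$ with $s_j(u)\ge\theta$ and $s_{j+1}(u)\le2s_j(u)$. In the general setting we may also require $s_j(u)\ge\theta(1+\gamma_j(u))$.*

**Proof:** We omit the argument $u$. Call a level $j$ *dominant* if $s_i\le2^{|i-j|}s_j$ for all $i$. For any level $i$, a level $j$ that maximizes $2^{-|i-j|}s_j$ is dominant, by the triangle inequality, and it satisfies $s_i\le2^{-|i-j|}s_j$. Since $\sum_is_i=1$, the dominant levels have total mass $\sum s_j\ge1/3$. There are at most $L+1$ of them, which proves the first statement.

Let $i<j$ be dominant. Then $D_j\le32^{-(j-i)}D_i$ and $s_i\le2^{j-i}s_j$, so

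$$B_i(u,s_i/20)\subseteq B_j(u,s_j/320).$$

The sum of $\gamma_j$ over the dominant levels therefore telescopes to at most $\ln n$. In the general setting, the sum of $1+\gamma_j$ over these levels is then at most $\Lambda$. One of them has $s_j\ge(1+\gamma_j)/(3\Lambda)$. ∎

## 4 Approximation algorithms for task assignment

### 4.1 Clustering

Random low-diameter partitions control a boundary only in expectation. To protect all processors at once, we need a fixed partition in which the boundary of every part is paid for nearby.

Let $D$ be a pseudometric on $V$, with closed balls $B(v,r)$, and let $\delta>0$ and $\gamma\ge1$. Call $Y\subseteq V$ *$(\delta,\gamma)$-separable* if we can sample, in polynomial time, a partition of $Y$ into sets of diameter at most $6\delta$ that separates the ends of each edge $uv$ within $Y$ with probability at most $2\gamma D(u,v)/\delta$. We use two standard sufficient conditions.

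**(S1)** *$Y$ is $(\delta,\gamma)$-separable if $\ln(|B(v,3\delta)|/|B(v,\delta)|)\le\gamma$ for all $v\in Y$.*

This is the partition of Calinescu, Karloff, and Rabani [6], analyzed as in [9]. Order $V$ at random, choose $\xi$ uniformly in $[2\delta,3\delta]$, and group the modules by the first center within distance $\xi$.

The bound is trivial if $D(u,v)>\delta$. Otherwise, if $u$ and $v$ are separated, the first center $c$ within $\xi$ of either is within $\xi$ of only one of them, say $u$. Then $\delta<D(c,u)\le3\delta$. If $c$ is the $i$-th nearest vertex to $u$, it must come first among the $i$ nearest, and $\xi$ must lie in $[D(c,u),D(c,v))$. This has probability at most $D(u,v)/(i\delta)$. Sum over $|B(u,\delta)|<i\le|B(u,3\delta)|$, and double to account for $v$.

**(S2)** *If $G$ excludes a fixed minor, every $Y$ is $(\delta,\gamma)$-separable for a constant $\gamma$ that depends only on the minor.*

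Given nonnegative edge lengths on such a graph and $\Delta>0$, the decomposition of [13, 10] samples a partition into sets of shortest-path diameter at most $\Delta$. It separates the ends of each edge with probability $O(\text{length}/\Delta)$. Apply it with the lengths $D(u,v)$ and $\Delta=6\delta$, and note that shortest-path distances dominate $D$.

**Lemma 9** *Let $Y$ be $(\delta,\gamma)$-separable, and put $\mu(u)=\sum_vw(u,v)D(u,v)$. In expected polynomial time we can partition $Y$ into clusters $Q$ of diameter at most $6\delta$ and find functions $\omega_Q\ge0$ such that:*

1. *$\omega_Q$ is supported on modules of $Y$ that lie within $13\delta$ of every module of $Q$;*
2. *$\sum_Q\omega_Q(v)\le2\mu(v)$ for all $v\in Y$;*
3. *$w(Q,Y\setminus Q)\le5\gamma\,\omega_Q(V)/\delta$.*

**Proof:** Let $Z\subseteq Y$ be the set of modules not yet clustered. Restrict a sampled partition to $Z$. The sum of $w(Q,Z\setminus Q)$ over its parts has expectation at most $2\gamma\mu(Z)/\delta$. With probability at least $1/2$, some nonempty part therefore has $w(Q,Z\setminus Q)\le4\gamma\mu(Q)/\delta$. Sample until such a part appears, make it a cluster, and continue.

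Let $Q_1,Q_2,\dots$ be the clusters in order. The weight $\phi_i$ of the edges from $Q_i$ to later clusters is at most $4\gamma\mu(Q_i)/\delta$. For $i<l$, let $b_{il}$ be the weight of the edges $uv$ between $Q_i$ and $Q_l$ with $D(u,v)<\delta$. Define

$$\omega_{Q_l}=\mu\,\mathbf 1_{Q_l}+\sum_{i<l,\ b_{il}>0}\frac{b_{il}}{\phi_i}\,\mu\,\mathbf 1_{Q_i}.$$

Property (1) follows from the diameter bound, and (2) from $\sum_lb_{il}\le\phi_i$.

For (3), the edges from $Q_l$ to later clusters weigh at most $4\gamma\mu(Q_l)/\delta$. Its edges of length at least $\delta$ weigh at most $\mu(Q_l)/\delta$. The remaining edges to an earlier cluster $Q_i$ weigh $b_{il}\le(b_{il}/\phi_i)\cdot4\gamma\mu(Q_i)/\delta$. Adding these bounds gives (3). ∎

### 4.2 Rounding

The algorithm below takes a solution of $\mathrm{LP}(T)$ and heights in $\{0,\dots,L\}$. Step 3.3 is the correlated rounding of Kleinberg and Tardos [14].

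> **1.** Give each module $u$ a level $j$ as in Lemma 8, and the scale $r\in\{\theta,2\theta,4\theta,\dots\}$ with $r\le s_j(u)<2r$.
>
> **2.** For each pair $(j,r)$ that occurs, let $U$ be its set of modules. Put $\delta=r/80$, $\varphi(v)=\max\{0,1-2D_j(v,U)/\delta\}$, and $Y=\{v:\varphi(v)>0\}$. Cluster $Y$ by Lemma 9, with $D=D_j$.
>
> **3.** For each cluster $Q$ of each pair $(j,r)$, independently:
>
> > **3.1** Pick any $c\in Q$. Call a processor $k$ of height $j$ *admissible* if $\sum_v\omega_Q(v)x_{vk}\ge\frac12x_{ck}\,\omega_Q(V)$.
> >
> > **3.2** For $v\in Q$, put $z_{vk}=\max\{0,y^k_{cv}-x_{ck}/2\}$ if $k$ is admissible, and $z_{vk}=0$ for all other $k$.
> >
> > **3.3** Until all of $Q$ is labeled, draw a processor $k$ and a number $\xi\in[0,1]$ uniformly, and give the label $k$ to every unlabeled $v\in Q$ with $\xi<z_{vk}$.
> >
> > **3.4** Draw $\tau\in[0,1)$ uniformly. Let $A_{Q,k}$ be the set of $v\in Q$ with label $k$ and $\varphi(v)>\tau$.
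> >
> > **3.5** For each $k$, add $A_{Q,k}$ to $S_k$ if $f_k(A_{Q,k})\le2T$. Otherwise add $H_{ck}$ to $S_k$.
>
> **4.** Turn the sets $S_k$, which were initially empty, into a partition by Lemma 5.

Figure 1: The rounding algorithm

**Lemma 10** *In either setting, the algorithm runs in expected polynomial time. With probability at least $1/2$, it gives every processor $k$ a load of $O(\Lambda(T+J_k))$. The same holds for the instance with at most $2m$ processors obtained in Lemma 7.*

**Proof:** Fix a pair $(j,r)$. Every $v\in Y$ is within distance $\delta/2$ of some $u\in U$. By (4),

$$|s_j(u)-s_j(v)|+|s_{j+1}(u)-s_{j+1}(v)|\le D_j(u,v).$$

Together with Lemma 8 and $\theta\le r$, this gives

$$r-\delta\le s_j(v)\le3r,\qquad\rho_j(v)\le8r.\tag{6}$$

In particular, for a fixed $j$, a module belongs to $Y$ for at most three scales $r$.

*Step 2 is possible.* In the minor-free setting, (S2) applies with a constant $\gamma$. In the general setting,

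$$B_j(v,3\delta)\subseteq B_j(u,s_j(u)/20),\qquad B_j(v,\delta)\supseteq B_j(u,s_j(u)/320).$$

Lemma 8 gives $\gamma_j(u)\le2r/\theta$, so (S1) applies with $\gamma=2r/\theta$. In both settings, (6) yields

$$\gamma/r^2=O\big(\Lambda\,\psi(\rho_j(v))\big)\qquad(v\in Y).\tag{7}$$

*Every module is covered.* An inadmissible processor $k$ of height $j$ satisfies

$$\sum_v\omega_Q(v)(x_{ck}-x_{vk})>\tfrac12x_{ck}\,\omega_Q(V).$$

By (4) and Lemma 9(1), the left sides sum to at most $13\delta\,\omega_Q(V)$. So the inadmissible processors have total mass $\sum x_{ck}\le26\delta$. For admissible $k$ we have $z_{vk}\ge x_{ck}/2-d_k(c,v)$. Hence every $v\in Q$ satisfies

$$\sum_kz_{vk}\ge\frac{r-\delta-26\delta}{2}-6\delta\ge\frac r4.\tag{8}$$

Step 3.3 therefore ends in expected polynomial time. Each module of $U$ has $\varphi=1$, so it lies in some $A_{Q,k}$. If $A_{Q,k}$ is nonempty, then $x_{ck}>0$ and $A_{Q,k}\subseteq H_{ck}$. Thus the sets $S_k$ cover $V$.

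*Expected load.* From here on, condition on the clusters. Fix a processor $k$ of height $j$ and a cluster $Q$ for which it is admissible. In all other cases $A_{Q,k}$ is empty. By (8), a module $u\in Q$ receives the label $k$ with probability

$$\frac{z_{uk}}{\sum_{l}z_{ul}}\le\frac4r\min\{x_{uk},x_{ck}\}.$$

An edge $uv$ with $u\in A_{Q,k}$ and $v\notin A_{Q,k}$ falls under one of three cases.

(i) *$u$ has label $k$ and $\varphi(v)\le\tau<\varphi(u)$.* This includes all edges with $v\notin Y$. Its probability is at most $(4x_{uk}/r)(2D_j(u,v)/\delta)$.

(ii) *$v\in Q$, and $u$ has label $k$ while $v$ does not.* Consider the first draw that labels $u$ or $v$. It may label only $u$, with $k$, which by (4) and (8) has probability at most $4d_k(u,v)/r$. Otherwise it must label only $v$, which has probability at most $4D_j(u,v)/r$, and then $u$ must receive $k$ later. The total probability is at most

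$$\frac{4d_k(u,v)}r+\frac{16x_{uk}D_j(u,v)}{r^2}.$$

(iii) *$v\in Y\setminus Q$.* By Lemma 9(3) and admissibility, these edges have expected weight at most

$$\frac{4x_{ck}}r\,w(Q,Y\setminus Q)\le\frac{40\gamma}{r\delta}\sum_v\omega_Q(v)x_{vk}.$$

Add the execution costs and sum over the clusters of the pair $(j,r)$. Using (2), Lemma 9(2), and $\delta=r/80$, we obtain

$$\sum_Q\mathbb E\,f_k(A_{Q,k})\le\frac{8T}r+O\Big(\frac\gamma{r^2}\Big)\sum_{u\in Y}x_{uk}\,\mu_j(u).$$

Now sum over $r$. The first terms total at most $16T/\theta=48\Lambda T$. By (7), and since each module occurs for at most three scales, the second terms total $O(\Lambda J_k)$.

*Concentration.* By subadditivity and Lemma 4,

$$f_k(S_k)\le W_k:=\sum_Q\min\{f_k(A_{Q,k}),2T\},$$

and we have just shown that $\mathbb EW_k=O(\Lambda(T+J_k))$. The summands are independent and lie in $[0,2T]$. Since $e^\xi\le1+2\xi$ on $[0,1]$, we have $\mathbb E\,e^{W_k/(2T)}\le e^{\mathbb EW_k/T}$. Markov's inequality gives

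$$\Pr\big[W_k\ge2\,\mathbb EW_k+2T\ln(4m)\big]\le\frac1{4m}.$$

As $\ln(4m)=O(\Lambda)$, a union bound over at most $2m$ processors and Lemma 5 finish the proof. ∎

### 4.3 Performance guarantees

**Theorem 2** *The following hold for CTA, with arbitrary execution costs.*

*(a) For every task graph, the number $T^*$, which is computable in deterministic polynomial time, satisfies $T^*\le\mathrm{OPT}\le O(\log N)\,T^*$.*

*(b) For every task graph, a randomized algorithm finds, in expected polynomial time, an assignment of completion cost $O(\log N\log\log N)\,T^*$.*

*(c) If the task graph excludes a fixed minor, a randomized algorithm finds, in expected polynomial time, an assignment of completion cost $O(\log m)\,T^*$. The constant depends only on the minor.*

**Proof:** The case $T^*=0$ was settled in Section 3.1, so let $T=T^*>0$.

For (b) and (c), compute heights by Lemma 6 and apply Lemma 10, repeating until the loads meet its bound. The completion cost is $O(\Lambda\lambda T)$. In the general setting $\Lambda=O(\log N)$ and $\lambda=O(\log\log N)$. In the minor-free setting $\Lambda=O(\log m)$ and $\lambda=1$.

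For (a), apply Lemma 10 to the copies and heights of Lemma 7. Some outcome gives every copy a load of $O(\Lambda T)$. Give each original processor the modules of its copies. By subadditivity, this at most doubles the bound. ∎

## 5 Conclusion

For uniform, communication-dominated instances, we have determined the approximability of the completion cost up to a power of $\log\log N$, under the complexity assumption of Theorem 1(b). Assuming only P ≠ NP, the exponent of the logarithm in Theorem 2(a) cannot be lowered. The lower bounds already hold for a simple path. By contrast, the *total* cost on a path can be minimized exactly in polynomial time, even with nonuniform costs [22].

Two gaps remain. First, Theorem 2(a) estimates the optimum within $O(\log N)$ but does not produce a matching assignment in polynomial time, because Lemma 7 rests on a fixed point theorem. An efficient version of that lemma would remove the factor $\log\log N$ from Theorem 2(b). Second, on paths we do not know where the threshold lies between $\log N/(\log\log N)^3$ and $\log N$.
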